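# Exponential-Family Tensor Completion with Moving Edges: Low Fourier Tubal Rank and Tube-Wise Gradient Sparsity Multiply

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low tubal rank and gradient sparsity are often combined in tensor completion, but it has been unclear how much the combination reduces the error. We study bounded $n_1\times n_2\times n_3$ tensors observed at $n$ nearly uniform random entries under exponential-family noise. Put $M=\max(n_1,n_2)$. Suppose that the tubal rank under the Fourier or cosine transform is at most $r$, and that each tube has at most $k$ constant pieces, with unknown breakpoints that vary between tubes. We prove that the minimax mean squared error is $\min(1,rkM/n)$ up to logarithmic factors. Rank alone gives $rMn_3/n$ and sparsity alone gives $kn_1n_2/n$, so the two savings multiply. If each tube is also monotone on each of $K$ equal intervals, a polynomial-time algorithm attains $r(k+K)M/n$ up to logarithmic factors, without knowing $r$, $k$ or $K$. It needs no incoherence, condition number or minimum jump size. Its guarantee is an oracle inequality in which the low-rank and the piecewise constant approximations may be different tensors. Under the planted clique conjecture, the monotonicity condition cannot simply be dropped.

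*Keywords.* Tensor completion, Total variation, Tubal rank, Exponential-family noise, Minimax rate, Computational lower bound.

**Nomenclature**

- $N,\ M,\ \Lambda$: $N=n_1n_2n_3$, $M=\max(n_1,n_2)$, $\Lambda=\log(nN)$
- $\|A\|$: spectral norm of a matrix
- $\|\mathcal X\|_N$: normalized Frobenius norm $\|\mathcal X\|_F/\sqrt N$
- $\mathbb B(\alpha)$: real tensors with entries in $[-\alpha,\alpha]$
- $\mathcal X^{[\omega]}$: the $\omega$-th transformed frontal slice
- $\nabla_j\mathcal X,\ s_j$: first differences along mode $j$, and the number of nonzero ones
- $\mathcal E_w,\ \mathbf 1_B$: indicators of an entry $w$ and of a set $B$
- $C,c$: positive constants depending only on $\alpha$ and the constants in H1–H3

## I. Introduction

Videos, spectral images and many other data are stored as tensors. They are often observed only in part, through counts or binary responses, and completing them requires structural priors. Two common priors are low rank in the sense of the t-SVD [2], [3] and sparsity of the gradient. This paper determines, for a natural joint model, how much is gained by using both and when the gain is available in polynomial time.

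### A. Notation and Problem Setup

*Notation.* We write $[l]=\{1,\dots,l\}$. The vectors $\mathcal X(i,j,:)$ are the tubes of $\mathcal X$, and the third index may be read as time. We assume $n\ge2$ and $n_3\ge4$.

*Tensor completion problem.* We observe noisy responses at $n$ random entries of an unknown $\mathcal X^*\in\mathbb B(\alpha)$. An estimator $\hat{\mathcal X}$ is judged by its mean squared error (MSE) $\|\hat{\mathcal X}-\mathcal X^*\|_N^2$.

### B. Related Work on Total-Variation Regularization

Cai, Choi and Wei [4] bound the error of total-variation (TV) completion without a rank prior. Qiu et al. [5] add TV to the tensor nuclear norm $\|\cdot\|_\circledast$. Wang et al. [6] merge the two priors into the penalty $\sum_j\|\nabla_j\mathcal X\|_\circledast$, which Feng et al. [7] apply to Poisson data. A sampling lower bound in [6] contains the product of a rank fraction and a sparsity fraction. This suggests that the priors might multiply, but it is a necessary condition and not an error guarantee.

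Our starting point is the work of Cao et al. [1]. They observe that gradients of visual data are nearly sparse and also nearly low rank. With $\Phi$ an exponential-family loss, they propose
$$\min_{\mathcal X\in\mathbb B(\alpha)}\ \Phi(\mathcal X)+\lambda_g\,\mathrm{TCTV}_a(\mathcal X)+\lambda_h\,\mathrm{TATV}_a(\mathcal X).$$
The two penalties apply the transformed $L_1$ function to the singular values and to the entries of the gradients.

For nearly cubic tensors, they state an upper bound of order $n_3r\max_js_j^2\log N/n$. Their lower bound, of order $rMn_3/n$, is for tensors constrained only in rank. Once $\max_js_j^2\ge M$, the upper bound therefore shows no benefit from the second prior. They note that it deteriorates as $a\to0$, and they ask for the covering number of the joint hypothesis space.

### C. Our Motivation and Contribution

Consider the moving pattern
$$\mathcal X^*_{ijt}=\alpha\, g_i(t-\psi_j \bmod n_3).\tag{1}$$
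The integer delays $\psi_j$ are arbitrary, and each $g_i$ is the indicator of a cyclic interval of length between $n_3/4$ and $3n_3/4$. Every Fourier slice has rank at most one, and every tube has at most three pieces. However, the tubes need not share their breakpoints, so the problem does not reduce to completing a small core tensor.

Take a cube with $n=M^2$, that is, one noisy sample per tube on average. The minimax rates for the two separate priors are then of order one. Our estimator has error $O(M^{-1}\log^4M)$.

The main contributions are as follows. Except where stated, they concern the Fourier and cosine transforms under assumptions H1–H3, and logarithmic factors are suppressed.

- We give a polynomial-time estimator with error $r(k+K)M/n$ when the tubes have $k$ pieces and are monotone on each of $K$ equal intervals. For an arbitrary bounded tensor, one adds its squared distances to the two priors *separately* (Theorem 1).
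- We bound the covering number of the tensors close to both priors, with no monotonicity assumption. This yields the minimax rate $\min(1,rkM/n)$ (Theorems 2 and 3).
- We show that without monotonicity this rate is planted-clique hard for one-bit data. For Gaussian data, square slices, dyadic $n_3$ and $k\ge C\Lambda^2$, a low-degree lower bound matches our polynomial-time rates for every $K\ge k$. Both results use the Fourier transform (Theorem 4).

Section II reviews further work and Section III gives definitions. Section IV states the results and Section V describes the algorithm. The proofs are in the appendices.

## II. Related Works

### A. Low-Rank Completion with Noise

Lafond [8] treats exponential-family matrix completion. Poisson and one-bit completion under the t-SVD are studied in [9] and [10]. Koltchinskii and Rangel [11] combine low rank with Sobolev smoothness, which reduces dimension through a fixed subspace. Li, Shang and Chen [12] combine low-rank slices with sparsity in the Fourier domain. In our model the sparsity is in time, and each tube has its own unknown subspace.

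### B. Simultaneously Structured Recovery

Oymak et al. [13] show that, for broad classes of random measurements, a combination of norms needs essentially as many measurements as the best single norm. Efficient methods overcome this for sparse low-rank matrices by using specially nested measurements [14] or by assuming dominant entries in the factors [15]. Here the measurements are ordinary random entries, and the signal may be arbitrarily weak.

## III. Preliminaries

**Definition 1** (transformed slices and tubal rank [3]). Fix a unitary $n_3\times n_3$ matrix $U$. Put
$$\mathcal X^{[\omega]}=\sum_tU_{\omega t}\,\mathcal X(:,:,t),\qquad \operatorname{rank}_t(\mathcal X)=\max_\omega\operatorname{rank}\mathcal X^{[\omega]}.$$

**Definition 2** (interval coherence). With $I$ ranging over nonempty intervals of $[n_3]$, put
$$\gamma_\omega=\max_I\frac{|\sum_{t\in I}U_{\omega t}|^2}{|I|},\qquad\Gamma=\sum_\omega\gamma_\omega,\qquad r_\gamma(\mathcal X)=\sum_\omega\gamma_\omega\operatorname{rank}\mathcal X^{[\omega]}.$$
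Then $1\le\Gamma\le n_3$ and $r_\gamma\le\Gamma\operatorname{rank}_t$. This is a variant of the local coherence of Krahmer and Ward [16].

**Proposition 1.** For the unitary discrete Fourier transform (DFT) and type-II cosine transform (DCT), $\Gamma\le3+2\log n_3$.

*Proof.* Number the frequencies from zero, so that $\gamma_0=1$. An interval sum of $e^{\mathrm i\theta t}$ is bounded both by $|I|$ and by $1/|\sin(\theta/2)|$. Multiplying these bounds gives $\gamma_\omega\le1/(2\min(\omega,n_3-\omega))$ for the DFT and $\gamma_\omega\le2/\omega$ for the DCT. ∎

**Definition 3** (regular partition and blocks). The regular $q$-partition of $[l]$ has endpoints $\lfloor jl/q\rfloor$, $0\le j\le q$, with empty intervals removed. A $Q$-block is a product of intervals from the regular $Q$-partitions of $[n_1]$ and $[n_2]$.

For $q\le l$, the interval lengths lie between $\lfloor l/q\rfloor\ge l/(2q)$ and $\lceil l/q\rceil\le2l/q$. For $q\ge l$, the intervals are singletons.

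**Definition 4** (tube shapes). A vector in $\mathbb R^{n_3}$ is *$k$-step* if it has at most $k-1$ jumps. It is *$K$-monotone* if it is monotone, in either direction, on each interval of the regular $K$-partition.

A vector is $K$-monotone whenever jumps of opposite signs are at least $\lfloor n_3/K\rfloor$ apart. In particular, this holds if it is constant on the intervals of a regular $q$-partition with $q\le K$. Jumps of the same sign may be adjacent, so blurred edges are allowed.

**Definition 5** (transformed $L_1$ function [17]). For $a>0$ and $x\ge0$, $\mathrm{TL1}_a(x)=(a+1)x/(a+x)$.

## IV. Guaranteed Tensor Completion with Exponential-Family Noise

### A. Observation Model with Exponential-Family Noise

The pairs $(w_o,Y_o)$, $o\in[n]$, are i.i.d. The entry $w_o$ has an unknown distribution $\pi$. Given $w_o=w$, the response has density $\exp(y\mathcal X^*_w-F(\mathcal X^*_w))$ with respect to a fixed measure. The loss $\Phi(\mathcal X)$ on a set of observations is the average of $F(\mathcal X_{w_o})-Y_o\mathcal X_{w_o}$ over that set.

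**H1.** The interval $[-\alpha,\alpha]$ is interior to the natural parameter space, and $0<\underline\sigma^2\le F''\le\overline\sigma^2$ on it.

**H2.** For all $w$, $1/(\mu N)\le\pi_w\le\mu/N$.

**H3.** At each parameter $x\in[-\alpha,\alpha]$, $\mathbb E\exp(|Y-F'(x)|/\delta_\alpha)\le e$.

The noise assumptions are those of [1] and [8]. They cover the Gaussian, Poisson, binomial and one-bit families in their natural parameters. The upper bound in H2 is stronger than the marginal bounds used in [1].

### B. Tensor Models with Moving Edges

For $k,K\in[n_3]$ and $Q\in[M]$, let $\mathbb S(k,K,Q)$ be the set of real tensors whose tubes are $k$-step, $K$-monotone and identical within each $Q$-block. The second condition is void for $K=n_3$, and the third is void for $Q=M$.

For $1\le r\le\min(n_1,n_2)$, define
$$\mathbb K(r,k,K)=\{\mathcal X\in\mathbb B(\alpha)\cap\mathbb S(k,K,M):\operatorname{rank}_t(\mathcal X)\le r\}.$$
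Example (1) lies in $\mathbb K(1,3,4)$.

To include sparsity of the other two gradients, take $V\ge1$. Let $\mathbb K_V(r,k,K)$ be the subclass with $s_1\le Vn_2n_3$ and $s_2\le Vn_1n_3$. Thus $V$ measures the normalized area of the interfaces.

### C. Upper Bound Analysis

**Theorem 1.** Assume H1–H3. Let $U$ be unitary and let $\mathcal X^*\in\mathbb B(\alpha)$ be arbitrary. With probability at least $1-1/(nN)$, the output of the polynomial-time Algorithm 1 satisfies
$$\|\hat{\mathcal X}-\mathcal X^*\|_N^2\le C\left[\|\mathcal X^*-\mathcal L\|_N^2+\|\mathcal X^*-\mathcal G\|_N^2+\frac{(1+r_\gamma(\mathcal L))(k+K)Q\,\Lambda^3}{n}\right]\tag{2}$$
simultaneously for all tensors $\mathcal L$, all $(k,K,Q)$ and all $\mathcal G\in\mathbb S(k,K,Q)$.

*Proof.* See Appendix B.

**Remark 1.** The tensor $\mathcal L$ need not have sparse gradients, and $\mathcal G$ need not have low rank. No tensor is required to have both structures. Hence (2) applies to data for which the two properties are checked separately, as in [1]. The weighted rank also allows different slices to have different spectral decay.

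**Corollary 1.** On the event of Theorem 1, with $\vartheta=r\Gamma\Lambda^3/n$, the MSE has the following bounds.

(a) If $\mathcal X^*\in\mathbb K(r,k,K)$, it is at most $C(k+K)M\vartheta$.

(b) If $\mathcal X^*\in\mathbb K_V(r,k,K)$, it is also at most $C\sqrt{(k+K)V\vartheta}$.

(c) Suppose that $\operatorname{rank}_t(\mathcal X^*)\le r$, and that every tube $f$ is $K$-monotone with $\sum_t\mathrm{TL1}_a(|f_{t+1}-f_t|)\le R$. Then it is at most
$$C\left[\Big(K+\frac R{1+a}\Big)M\vartheta+\Big(\frac{aR}{1+a}M\vartheta\Big)^{2/3}\right].$$

**Remark 2.** In (c), the constant does not depend on $a$. The bound passes from exponent $2/3$ at the convex end $a\to\infty$ to exponent $1$ at the nonconvex end $a\to0$. Here the TL1 budget describes the true tensor, and one estimator serves all $a$.

We next remove monotonicity, at the expense of computation. Let $\mathbb M(r,k,Q,\varepsilon)$ consist of the tensors in $\mathbb B(\alpha)$ that are within $\varepsilon$ of a tensor of tubal rank at most $r$, and also within $\varepsilon$ of $\mathbb S(k,n_3,Q)$. Distances are in $\|\cdot\|_N$.

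**Theorem 2.** For any unitary $U$ and $\varepsilon\ge1/n$, the set $\mathbb M(r,k,Q,\varepsilon)$ contains a $17\varepsilon$-net $\mathbb F$ with
$$\log|\mathbb F|\le C\,\Gamma\,rkQ\,\Lambda^6 .$$
If H1–H3 hold and $\mathcal X^*\in\mathbb M(r,k,Q,\varepsilon)$, then with probability at least $1-1/(nN)$ a minimizer of $\Phi$ over $\mathbb F$ has MSE at most $C(\varepsilon^2+\Gamma rkQ\Lambda^6/n)$.

*Proof.* See Appendix C.

Both estimators lie in $\mathbb B(\alpha)$, so these error bounds also hold in expectation.

### D. Lower Bound Analysis

Write $\mathfrak R(\mathbb K)=\inf_{\hat{\mathcal X}}\sup_{\mathcal X^*\in\mathbb K}\mathbb E\|\hat{\mathcal X}-\mathcal X^*\|_N^2$.

**Theorem 3.** Assume H1 and H2.

(a) For any unitary $U$ and $k\le K$, $\ \mathfrak R(\mathbb K(r,k,K))\ge c\min(1,rkM/n)$.

(b) Let $n_1=n_2=M$ and $3\le k\le K$. Suppose that $\varepsilon=\sqrt{rkV/n}$ satisfies $k/n_3\le\varepsilon\le1$ and $r\le V/\varepsilon\le M$. Then $\mathfrak R(\mathbb K_V(r,k,K))\ge c\varepsilon$ for any unitary $U$.

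(c) Let $U$ be the identity, $n_1=n_2=n_3=M$ and $M\le n\le M^3$. Then $\mathfrak R(\mathbb K(2,2,1))\ge c\sqrt{M/n}$.

*Proof.* See Appendix D.

**Remark 3.** For the DFT and DCT, $k\le K$ and $n\ge rkM$, Theorems 2 and 3 give the minimax rate
$$\frac{rkM}n=\frac Nn\cdot\frac r{\min(n_1,n_2)}\cdot\frac k{n_3}$$
up to logarithms. Taking $k=n_3$ or $r=\min(n_1,n_2)$ recovers the rate for each prior alone. Algorithm 1 attains the product within a factor $O(\Lambda^4)$ when $K=O(k)$. By (c), the product law fails for some unitary transforms.

**Remark 4.** Use the DFT or DCT, fix $r$, $V$ and $3\le k\le K$, and take cubes whose side is at least a large multiple of $\sqrt n$. The rate on $\mathbb K_V$ is then $n^{-1/2}$ up to powers of $\Lambda$, and Algorithm 1 attains it. Without the rank constraint the risk is at least of order $n^{-1/3}$, by (b) with rank $\lfloor(Vn/k)^{1/3}\rfloor$.

The minimax rate does not depend on $K\ge k$, but the bound for our algorithm does. We give two kinds of evidence that the reason is computational.

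A *degree-$d$ estimator* is one whose entries are polynomials of degree at most $d$ in $Y_1,\dots,Y_n$. Its coefficients may depend arbitrarily on the sampled locations.

The *planted clique conjecture* concerns distinguishing $G(\nu,1/2)$ from the same graph with a clique planted on $\lceil\nu^{1/2-\zeta}\rceil$ random vertices. It says that, for each fixed $\zeta\in(0,1/2)$, no randomized polynomial-time test has total error probability at most $1/2$ for all large $\nu$.

**Theorem 4.** Let $U$ be the DFT, let $n_1=n_2=M$, and let the sampling be uniform. For $k\le K$ and $n\ge rkM$, put
$$\Psi=\min\left\{\frac{rKM}n,\ \sqrt{\frac{rkM}n},\ \frac{kM^2}n\right\}.$$

(a) Under H1 and H3, a polynomial-time estimator has expected MSE at most $C\Lambda^4\Psi$ on $\mathbb K(r,k,K)$.

(b) Let the noise be standard Gaussian, $\alpha=1$, $n_3$ a power of two and $k\ge C\Lambda^2$. For every $d\ge1$ there is a prior, with mass at least $1-1/N$ on $\mathbb K(r,k,K)$, under which every degree-$d$ estimator has average MSE at least $c\Psi/(d^6\Lambda^4)$.

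(c) Let $\alpha=1$, $n_3=M$ and $n=M^3$. Let the responses be one-bit, with probabilities $e^{xy}/(2\cosh x)$ for $y=\pm1$. Assume the planted clique conjecture and fix $\zeta\in(0,1/2)$. No polynomial-time estimator achieves MSE at most $M^{3/2-\zeta}/n$ with probability $2/3$, uniformly on $\mathbb K(1,33,M)$, for all large $M$.

*Proof.* See Appendix E.

**Remark 5.** Part (b) is unconditional, but it concerns a restricted family of estimators. Part (c) concerns all efficient estimators, but it is conditional and does not reach $\Psi$. It still gives a polynomial gap, because the minimax rate there is $M/n$ up to logarithms.

### E. Discussion on Methodologies and Proof Techniques

Two facts drive Theorem 1.

First, averaging each tube over its own partition into $D$ cells reduces the noise variance in slice $\omega$ to at most $D\gamma_\omega$ times its original scale. The partitions need not agree between tubes. Singular value thresholding therefore pays for $D\Gamma$ slices instead of $n_3$.

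Second, any pilot estimate produces partitions whose approximation error is a small fraction of the pilot's own error. The jumps never have to be located exactly. Alternating the two steps gives a contraction from any bounded starting point.

Several tools are borrowed. The graded partition is Birgé's [18], and its role resembles the head approximation of Hegde, Indyk and Schmidt [19]. Thresholding an empirical matrix above its noise level follows [20]. Theorem 2 uses the variable-density sampling of [16] as an encoding device.

Theorem 4(b) uses the cumulant method of Schramm and Wein [21]. Its prior is related to multi-frequency synchronization, for which low-degree bounds appear in [22] and [23]. Part (c) follows the style of reduction of Ma and Wu [24].

## V. Optimization Algorithm

### A. Algorithm Framework

Set
$$\kappa=\frac{\underline\sigma^2}{\mu^2\overline\sigma^2},\qquad\epsilon=\frac{\kappa^2}{16},\qquad\eta=\frac1{\mu\overline\sigma^2},\qquad T=\lceil\kappa^{-1}\log n\rceil,\qquad m=\Big\lfloor\frac n{2T}\Big\rfloor .$$
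Take $T$ disjoint batches of $m$ observations from the first half of the sample. Reserve the second half for validation. If $m=0$, output zero.

Let $b_0=0$ and $b_{j+1}=b_j+1+\lfloor\epsilon b_j\rfloor$. The *graded partition* of an interval of length $l$ cuts it after positions $b_j$ and $l-b_j$, for all $0<b_j<l$. Its cells are short near the ends and longer in the middle.

**Algorithm 1.** For every $(k,K,Q)\in[n_3]^2\times[M]$, start from $\mathcal X_0=0$. For $\ell=0,\dots,T-1$, perform the following steps.

1. *Fit jumps.* Let $\mathcal G_\ell$ be a nearest point to $\mathcal X_\ell$ in $\mathbb S(k,n_3,Q)$.
2. *Refine.* For each $Q$-block, cut $[n_3]$ at the jumps of its tube in $\mathcal G_\ell$ and at the endpoints of the regular $K$-partition. Give each resulting interval its graded partition. A *box* is the product of a block and one of its cells. Let $P$ average over each box whose cell has length at least $n_3Q/m$, and set all other boxes to zero.
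3. *Take a likelihood step.* Using the next batch, form
$$\mathcal Z=\mathcal X_\ell+\frac{\eta N}m\sum_o\big(Y_o-F'((\mathcal X_\ell)_{w_o})\big)\mathcal E_{w_o}.$$
4. *Threshold.* Soft-threshold the singular values of $(P\mathcal Z)^{[\omega]}$ at
$$\lambda_\omega=C_0\Lambda\sqrt{NQ(k+K)\gamma_\omega/m}.$$
Invert the transform, take real parts and clip to $[-\alpha,\alpha]$. The result is $\mathcal X_{\ell+1}$.

Among the final iterates of all the runs, output one with the smallest validation loss.

The constant $C_0$ is sufficiently large in terms of $\alpha$ and H1–H3. The algorithm does not use $\pi$ or any structural parameter of $\mathcal X^*$.

### B. Solving Subproblems

Step 1 averages the tubes in each block and finds a best $k$-step fit to each average. Dynamic programming does this in $O(kn_3^2)$ operations per block. Steps 2 and 3 take $O(N+m)$ operations. Step 4 needs two transforms and $n_3$ matrix SVDs.

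There are $n_3^2MT$ iterations in total. As usual, we treat SVDs and evaluations of $F$ and $F'$ as exact polynomial-time operations.

### C. Convergence Analysis

**Proposition 2.** Assume H1–H3 and $m\ge1$, and put $e_\ell=\|\mathcal X_\ell-\mathcal X^*\|_N$. With probability at least $1-1/(2nN)$, every iteration of every run satisfies
$$e_{\ell+1}\le\Big(1-\frac\kappa2\Big)e_\ell+2\|\mathcal X^*-\mathcal L\|_N+2\|\mathcal X^*-\mathcal G\|_N+C\Lambda\sqrt{\frac{(1+r_\gamma(\mathcal L))(k+K)Q}m}$$
for all $\mathcal L$ and all $\mathcal G\in\mathbb S(k,K,Q)$.

*Proof.* See Appendix B.

## VI. Conclusion

Under the Fourier or cosine transform, the savings from low tubal rank and from tube-wise gradient sparsity multiply, even when every tube has different breakpoints. A globally convergent iteration attains this gain, up to logarithms, when the tubes are monotone at the scale $n_3/k$. For tubes with narrow peaks, we have given evidence that the gain is computationally out of reach.

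The results concern third-order tensors and new estimators. We make no claim about the minimizer of the penalty in [1], and we report no experiments. The optimal logarithmic factors remain open, as does a planted clique lower bound matching $\Psi$.

## Appendix A. Some Auxiliary Lemmas

**Lemma 1** (Bernstein bound). Let $H_1,\dots,H_m$ be i.i.d. Hermitian $d\times d$ matrices with $\mathbb E|H_1|^j\preceq j!\,vb^{j-2}I$ for all $j\ge2$. With probability at least $1-de^{-x}$,
$$\lambda_{\max}\Big(\sum_o(H_o-\mathbb EH_o)\Big)\le2\sqrt{2mvx}+2bx .$$

*Proof.* For $0<\theta\le1/(2b)$, the exponential series gives
$$\log\mathbb Ee^{\theta H_1}\preceq\mathbb Ee^{\theta H_1}-I\preceq\theta\,\mathbb EH_1+2\theta^2vI .$$
For fixed Hermitian $A$, one has $\mathbb E\operatorname{tr}e^{A+H}\le\operatorname{tr}\exp(A+\log\mathbb Ee^H)$ [25, Cor. 3.3]. Applying this $m$ times yields
$$\mathbb E\operatorname{tr}\exp\Big(\theta\sum_o(H_o-\mathbb EH_o)\Big)\le de^{2m\theta^2v}.$$
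Use Markov's inequality with $\theta=\min\{\sqrt{x/(2mv)},1/(2b)\}$. ∎

**Lemma 2.** Singular value soft thresholding $S_\lambda$ is nonexpansive in Frobenius norm. If $\|W\|\le\lambda$, then
$$\|S_\lambda(L+W)-L\|_F^2\le8\lambda^2\operatorname{rank}L .$$

*Proof.* The map $S_\lambda$ is the proximal map of a convex function, which gives the first claim. By Weyl's inequality, $S_\lambda(L+W)$ has rank at most $\operatorname{rank}L$. Its difference from $L$ therefore has rank at most $2\operatorname{rank}L$, and it has spectral norm at most $2\lambda$. ∎

**Lemma 3.** Assume H1–H3. Let $\mathbb F\subset\mathbb B(\alpha)$ be a fixed finite set, and let $\hat{\mathcal X}$ minimize $\Phi$ over $\mathbb F$ on at least $n/2$ observations. With probability at least $1-1/(2nN)$,
$$\|\hat{\mathcal X}-\mathcal X^*\|_N^2\le C\min_{\mathcal X\in\mathbb F}\|\mathcal X-\mathcal X^*\|_N^2+C\,\frac{\log|\mathbb F|+\Lambda}n .$$

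*Proof.* Put $\Delta=\mathcal X-\mathcal X^*$. The excess loss of one observation is
$$\phi=\big[F(\mathcal X_w)-F(\mathcal X_w^*)-F'(\mathcal X_w^*)\Delta_w\big]-\big(Y-F'(\mathcal X_w^*)\big)\Delta_w .$$
By H1–H3,
$$c\|\Delta\|_N^2\le\mathbb E\phi\le C\|\Delta\|_N^2,\qquad\mathbb E|\phi|^j\le j!\,C^j\|\Delta\|_N^2\quad(j\ge2).$$
Apply Lemma 1 to $\pm\phi$ with $x=\log(4nN|\mathbb F|)$. Simultaneously over $\mathbb F$, the sample mean of $\phi$ differs from $\mathbb E\phi$ by at most
$$C\big(\|\Delta\|_N\sqrt{x/n}+x/n\big)\le\tfrac12\mathbb E\phi+Cx/n .$$
Now compare the empirical minimizer with the point of $\mathbb F$ nearest to $\mathcal X^*$. ∎

**Lemma 4** (after Birgé [18]). The graded partition of $[l]$ has at most $3+4\epsilon^{-1}\log l$ cells. If $\varphi$ is monotone and $\bar\varphi$ is its cell-wise average, then $\|\varphi-\bar\varphi\|_2^2\le\epsilon\|\varphi\|_2^2$.

*Proof.* The count follows from $b_j\ge(1+\epsilon)^{j-1}$ for $j\ge1$.

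Let $\psi\ge0$ be nonincreasing, extended by zero beyond $l$. Put $\tilde\psi=\psi(b_{j+1})$ on $(b_j,b_{j+1}]$, so that $0\le\tilde\psi\le\psi$. If a level set $\{\psi^2>y\}$ equals $[t]$ with $b_j\le t<b_{j+1}$, then $\{\tilde\psi^2>y\}=[b_j]$ and $t-b_j\le\epsilon t$. Integration over $y>0$ gives
$$\|\psi-\tilde\psi\|_2^2\le\sum_t(\psi_t^2-\tilde\psi_t^2)\le\epsilon\|\psi\|_2^2 .$$

Apply this bound and its mirror image to the positive and negative parts of $\varphi$. The two errors have disjoint supports. Finally, $\bar\varphi$ is the best cell-wise constant approximation. ∎

**Lemma 5** (Assouad bound; see [27]). Assume H1 and H2. Let $B_1,\dots,B_J$ be disjoint sets of entries with $n\mu\overline\sigma^2h^2|B_j|\le N$. Suppose that a class $\mathbb K\subset\mathbb B(\alpha)$ contains $\mathcal X_0+h\sum_j\beta_j\mathbf 1_{B_j}$ for every $\beta\in\{0,1\}^J$. Then
$$\mathfrak R(\mathbb K)\ge\frac{h^2}{16N}\sum_j|B_j| .$$

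*Proof.* Sample distributions differing in one bit have Kullback–Leibler divergence at most $1/2$, hence total variation distance at most $1/2$. Under the uniform prior, any guess of that bit is therefore wrong with probability at least $1/4$.

Guess $\beta_j$ by choosing the alternative nearer to $\hat{\mathcal X}$ on $B_j$. A wrong guess forces squared error at least $h^2|B_j|/4$ there. Sum over $j$. ∎

## Appendix B. Proof of Theorem 1

*Proof of Proposition 2.* Fix a run and an iteration, and condition on the earlier batches. Then $\mathcal X_\ell$ and $P$ are fixed. By Lemma 4, each block has at most
$$D=(k+K)(3+4\epsilon^{-1}\log n_3)\le C(k+K)\Lambda$$
cells. Write $\mathcal Z=\mathcal X^*+\mathcal B+\mathcal W$, where $\mathcal W=\mathcal Z-\mathbb E\mathcal Z$.

*Step 1: the likelihood step contracts.* By the mean value theorem,
$$\mathcal B_w=\big(1-\eta N\pi_wF''(x_w)\big)(\mathcal X_\ell-\mathcal X^*)_w$$
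for some $x_w\in[-\alpha,\alpha]$. The factor lies in $[0,1-\kappa]$. Since $P$ is an orthogonal projection,
$$\|P\mathcal B\|_N\le(1-\kappa)e_\ell.\tag{3}$$

*Step 2: refinement loses only a small part of the current error.* Put $\varepsilon_G=\|\mathcal X^*-\mathcal G\|_N$. The choice of $\mathcal G_\ell$ gives
$$\|\mathcal G-\mathcal G_\ell\|_N\le2\|\mathcal G-\mathcal X_\ell\|_N\le2(e_\ell+\varepsilon_G).$$

Let $\bar P$ average over all boxes, including the short ones. Then $\bar P\mathcal G_\ell=\mathcal G_\ell$. On each interval that the algorithm grades, the tube of $\mathcal G_\ell$ is constant and the tube of $\mathcal G$ is monotone. Their difference is therefore monotone, and it is the same throughout the block. Lemma 4 gives
$$\|(I-\bar P)\mathcal G\|_N=\|(I-\bar P)(\mathcal G-\mathcal G_\ell)\|_N\le\tfrac\kappa2(e_\ell+\varepsilon_G).$$
Short boxes occupy a fraction at most $DQ/m$ of the entries. Consequently,
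$$\|(I-P)\mathcal X^*\|_N\le\tfrac\kappa2e_\ell+2\varepsilon_G+\alpha\sqrt{DQ/m}.\tag{4}$$

*Step 3: averaging reduces the noise in every slice.* Fix $\omega$ and put $A_w=(P\mathcal E_w)^{[\omega]}$. This vanishes when $w$ lies in a short box. If $w$ lies in a retained box $B=I_1\times I_2\times I_3$, then
$$A_w=\frac{\sum_{t\in I_3}U_{\omega t}}{|I_3|\sqrt{|I_1||I_2|}}\;u_1u_2^{\mathsf T},\qquad u_j=\frac{\mathbf 1_{I_j}}{\sqrt{|I_j|}} .$$
Hence $\|A_w\|^2\le\gamma_\omega/|B|$ and $\sum_{w\in B}A_wA_w^H\preceq\gamma_\omega u_1u_1^{\mathsf T}$.

Each row interval belongs to at most $QD$ boxes, and distinct vectors $u_1$ are orthonormal. The same is true for columns. By H2,
$$\|\mathbb EA_wA_w^H\|,\ \|\mathbb EA_w^HA_w\|\le\mu QD\gamma_\omega/N .$$
A retained box has
$$|B|\ge\frac{n_1}{2Q}\cdot\frac{n_2}{2Q}\cdot\frac{n_3Q}m=\frac N{4mQ},$$
so $\|A_w\|^2\le4mQ\gamma_\omega/N$.

The residual $\xi=Y-F'((\mathcal X_\ell)_w)$ satisfies $\mathbb E[|\xi|^j\mid w]\le j!\,C^j$, by H1 and H3. Thus Lemma 1 applies to
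$$H=\xi\begin{pmatrix}0&A_w\\A_w^H&0\end{pmatrix},\qquad v=\frac{CQD\gamma_\omega}N,\qquad b=C\sqrt{\frac{mQ\gamma_\omega}N}.$$
With $x=5\Lambda$ and $C_0$ large enough, it gives
$$\|(P\mathcal W)^{[\omega]}\|\le C\sqrt{\frac{NQ\gamma_\omega}m}\,\big(\sqrt{D\Lambda}+\Lambda\big)\le\lambda_\omega.\tag{5}$$
The total failure probability over runs, iterations and slices is at most
$$n_3^3MT(n_1+n_2)(nN)^{-5}\le1/(2nN).$$
The event (5) does not involve $\mathcal L$ or $\mathcal G$.

*Step 4: thresholding.* Let $S$ denote slice-wise thresholding. By (5) and Lemma 2,
$$\|S(\mathcal L+P\mathcal W)-\mathcal L\|_N^2\le\frac8N\sum_\omega\lambda_\omega^2\operatorname{rank}\mathcal L^{[\omega]}\le\frac{C\Lambda^2r_\gamma(\mathcal L)(k+K)Q}m.\tag{6}$$
Also,
$$P\mathcal Z-(\mathcal L+P\mathcal W)=(\mathcal X^*-\mathcal L)-(I-P)\mathcal X^*+P\mathcal B .$$
The map $S$ is nonexpansive. Taking real parts and clipping cannot increase the distance to $\mathcal X^*$. Therefore
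$$e_{\ell+1}\le2\|\mathcal X^*-\mathcal L\|_N+\|(I-P)\mathcal X^*\|_N+\|P\mathcal B\|_N+\|S(\mathcal L+P\mathcal W)-\mathcal L\|_N .$$
Insert (3), (4) and (6). ∎

*Proof of Theorem 1.* If $m=0$, then $n\le C$ and (2) is trivial. Otherwise $m\ge cn/\Lambda$. Iterate Proposition 2, using $e_0\le\alpha$ and $(1-\kappa/2)^T\le n^{-1/2}$. This proves (2) for the final iterate of the run with parameters $(k,K,Q)$.

There are at most $N^2$ runs, and they are independent of the validation sample. Lemma 3 transfers all their bounds to the selected output. ∎

*Proof of Corollary 1.* In all three parts take $\mathcal L=\mathcal X^*$, so that $1+r_\gamma(\mathcal L)\le2r\Gamma$.

(a) Take $\mathcal G=\mathcal X^*$ and $Q=M$.

(b) In each interval of the two regular $Q$-partitions, independently choose a uniform representative. Define $\mathcal G_{ijt}=\mathcal X^*_{i'j't}$, where $i'$ and $j'$ represent $i$ and $j$. Then $\mathcal G\in\mathbb S(k,K,Q)$.

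Replacing $i$ by $i'$ changes at most $2s_1n_1/Q$ entries. Since $i'$ is uniform in its interval, replacing $j$ by $j'$ afterwards changes at most $2s_2n_2/Q$ entries in expectation. Some choice therefore has
$$\|\mathcal X^*-\mathcal G\|_N^2\le16\alpha^2V/Q,$$
and the error is zero for $Q=M$.

Take $Q=\min\{M,\lceil\sqrt{V/((k+K)\vartheta)}\,\rceil\}$. This proves the claim when $(k+K)\vartheta\le1$. Otherwise the claim follows from boundedness.

(c) Fix $y>0$ and approximate each tube $f$ as follows. Set $g_1=f_1$. Keep $g_t=g_{t-1}$ if $|f_t-g_{t-1}|\le y$, and otherwise reset $g_t=f_t$. Then $|f_t-g_t|\le y$ for all $t$.

A jump of $g$ at $t$ has the sign of $f_t-f_{t-1}$, because $|f_{t-1}-g_{t-1}|\le y$. Hence $g$ is $K$-monotone.

Between consecutive resets, $f$ changes by more than $y$. Since $\mathrm{TL1}_a$ is increasing and subadditive, the number of jumps of $g$ is at most
$$\frac R{\mathrm{TL1}_a(y)}=\frac R{1+a}+\frac{aR}{(1+a)y}.$$
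Use (2) with $Q=M$ and $y^3=aRM\vartheta/(1+a)$. The case $R=0$ follows from (a). ∎

## Appendix C. Proof of Theorem 2

We use the following restricted isometry theorem [26, Thm. 12.31]. Take $n_3\ge4$ functions that are orthonormal for a probability measure and bounded by $b$. Evaluate them at $J\ge Cb^2s\log^4n_3$ independent points, and divide the resulting matrix by $\sqrt J$. With probability at least $3/4$, this matrix multiplies the squared norm of every $s$-sparse vector by a factor in $[1/2,3/2]$.

*A few slices determine a step tensor.* Build an orthonormal Haar basis by repeatedly splitting $[n_3]$ into nearly equal halves. Each basis vector $z$ is a unit-norm combination of at most two normalized indicators of disjoint intervals. Thus $|(Uz)_\omega|^2\le2\gamma_\omega$. A difference of two $k$-step vectors has at most $Ck\Lambda$ nonzero Haar coefficients.

Put $p_\omega=\gamma_\omega/\Gamma$. The functions $\omega\mapsto(Uz)_\omega/\sqrt{p_\omega}$ are orthonormal for $p$ and bounded by $\sqrt{2\Gamma}$. Draw $J=\lceil C\Gamma k\Lambda^5\rceil$ independent frequencies from $p$, and define
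$$\mathcal A(\mathcal X)=\Big(\mathcal X^{[\omega_j]}\big/\sqrt{NJp_{\omega_j}}\Big)_{j\le J}.$$
For each fixed $\mathcal X$, $\mathbb E\|\mathcal A(\mathcal X)\|_F^2=\|\mathcal X\|_N^2$.

Call the frequency tuple *good* if
$$\tfrac12\|\mathcal G-\mathcal G'\|_N^2\le\|\mathcal A(\mathcal G-\mathcal G')\|_F^2\le\tfrac32\|\mathcal G-\mathcal G'\|_N^2\tag{7}$$
for all $\mathcal G,\mathcal G'\in\mathbb S(k,n_3,Q)$. Summing the restricted isometry inequalities over tubes shows that the tuple is good with probability at least $3/4$.

*Encoding.* If $\varepsilon>\alpha$, the net $\{0\}$ suffices. Otherwise, take $\mathcal X\in\mathbb M(r,k,Q,\varepsilon)$ with approximants $\mathcal L$ and $\mathcal G$. Then $\|\mathcal G-\mathcal L\|_N\le2\varepsilon$.

Replace $\mathcal L$ by its average over $Q$-blocks. This increases neither its tubal rank nor its distance to $\mathcal G$. By Markov's inequality, some good tuple satisfies $\|\mathcal A(\mathcal G-\mathcal L)\|_F\le4\varepsilon$. Since $\|\mathcal G\|_N\le2\alpha$, (7) gives $\|\mathcal A(\mathcal L)\|_F\le7\alpha$.

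In the bases of normalized interval indicators, each of the $J$ components of $\mathcal A(\mathcal L)$ has at most $Q$ rows and columns and rank at most $r$. By its SVD, it is a product of two factors, each with at most $rQ$ complex entries bounded by $\sqrt{7\alpha}$. Round these entries to a grid of mesh $(nN)^{-C}$. As $\varepsilon\ge1/n$, this approximates $\mathcal A(\mathcal L)$ within $\varepsilon$ by one of $\exp(CJrQ\Lambda)$ points.

Label $\mathcal X$ by its tuple and its rounded point. The number of labels is at most
$$n_3^J\exp(CJrQ\Lambda)\le\exp(C\Gamma rkQ\Lambda^6).$$
If $\mathcal X$ and $\mathcal X'$ have the same label, then $\|\mathcal A(\mathcal G-\mathcal G')\|_F\le10\varepsilon$. By (7),
$$\|\mathcal X-\mathcal X'\|_N\le(2+10\sqrt2)\varepsilon<17\varepsilon .$$
One representative per label gives the net. The error bound follows from Lemma 3. ∎

## Appendix D. Proof of Theorem 3

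We apply Lemma 5 three times. A tensor with at most $r$ distinct lateral slices has tubal rank at most $r$ under every transform.

(a) By symmetry assume $n_1=M$. Take all products of a single row, an interval of the regular $r$-partition of $[n_2]$, and an interval of the regular $k$-partition of $[n_3]$. These sets cover the tensor and have size at most $4N/(rkM)$. Take $\mathcal X_0=0$ and $h^2=c\min(1,rkM/n)$. All the resulting tensors lie in $\mathbb K(r,k,K)$.

(b) Let $I_1,\dots,I_k$ be the regular $k$-partition of $[n_3]$. Put $Q=\lfloor V/\varepsilon\rfloor\ge r$ and $z=\lfloor\varepsilon n_3/k\rfloor\ge1$. Let $\mathcal X_0$ equal $h$ at the times in $I_3,I_6,\dots$, and zero otherwise.

The sets $B_j$ are the products of a row interval of the regular $Q$-partition, a column interval of the regular $r$-partition, and the last $z$ times of some $I_{3l-1}$ with $3l\le k$.

Every resulting tube is $k$-step, and its jumps of opposite signs are at least $\lfloor n_3/k\rfloor$ apart. Moreover $s_1,s_2\le QMzk/3\le VMn_3$. So the family lies in $\mathbb K_V(r,k,K)$.

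Each set has size at most $4M^2z/(Qr)\le8N/n$, and their total size is at least $N\varepsilon/12$. Take $h$ to be a small constant.

(c) Put $q=\lceil\sqrt{n/M}\,\rceil$ and let $I_1,\dots,I_q$ be the regular $q$-partition of $[M]$. Let $\mathcal X_0=h$ on $[M]\times I_l\times I_{l'}$ for $l'>l$, and zero elsewhere. Use the sets $\{i\}\times I_l\times I_l$.

Each tube is monotone with at most one jump. Each frontal slice has at most two distinct nonzero columns. The sets have size at most $4N/n$ and total size at least $N/q$. Again take $h$ to be a small constant. ∎

## Appendix E. Proof of Theorem 4

### Part (a)

The first term of $\Psi$ comes from Corollary 1(a).

For the second, average every tube over the regular $q$-partition. The result lies in $\mathbb S(q,q,M)$. Its squared distance to $\mathcal X^*$ is at most $2\alpha^2k/q$, and it is zero if $q=n_3$. Apply (2) with $q=\min\{n_3,\lceil\sqrt{kn/(rM)}\,\rceil\}$.

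For the third, minimize $\Phi$ over tensors with $k$-step tubes and values in $(\alpha/n)\mathbb Z\cap[-\alpha,\alpha]$. This set has log-cardinality at most $CkM^2\Lambda$, so Lemma 3 applies. The minimization separates over tubes and is solved by dynamic programming. Use whichever estimator has the smaller bound.

### Part (b)

*The prior.* Let $C_1$ be a large constant, and let $q$ be the largest power of two not exceeding $\min\{K,\sqrt{kn/(rM)}\}$. Then $q\ge k/2$ and $q$ divides $n_3$. Define
$$\bar k=\frac k{C_1\Lambda^2}\ge1,\qquad\rho=\frac{\sqrt{\bar k/r}}q,\qquad\theta=rq\rho^2=\frac{\bar k}q\le\frac14,$$
$$p=\frac n{M^2q},\qquad\Theta=\max(1,p,pMq\rho^2),\qquad h^2=\frac1{C_1d^6\Lambda^2\Theta}.$$

Take independent Bernoulli$(\rho)$ variables $a_{giu}$ and $b_{gjv}$, for $g\in[r]$, $i,j\in[M]$ and $u,v\in\mathbb Z_q$. For a *site* $e=(i,j,z)\in[M]^2\times\mathbb Z_q$, put
$$Z_e=\sum_g\sum_{u+v=z}a_{giu}b_{gjv}.$$
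Then $Z_e$ is binomial with parameters $rq$ and $\rho^2$. Let tube $(i,j)$ of $\mathcal X^*$ equal $hZ_{(i,j,z)}$ on the $z$-th interval of the regular $q$-partition, numbered from zero.

*Membership in the class.* Up to a scalar, Fourier slice $\omega$ has entries $\sum_g\hat a_{gi}(\omega)\hat b_{gj}(\omega)$, where hats denote transforms on $\mathbb Z_q$. So the tubal rank is at most $r$. The tubes are $K$-monotone because $q\le K$.

A binomial variable with mean $x$ exceeds $C(x+\Lambda)$ with probability at most $(nN)^{-4}$. We apply this to at most $4N$ variables, so all the following bounds hold together with probability at least $1-1/N$.

First, $hZ_e\le Ch\Lambda\le1$ for every $e$. Next, tube $(i,j)$ has at most $\sum_gA_{gi}B_{gj}$ nonzero sites, where $A_{gi}=\sum_ua_{giu}$ and $B_{gj}=\sum_vb_{gjv}$. These variables have mean $\chi=q\rho$, and $r\chi^2=\bar k$.

- If $\chi\ge1$, bounding each factor gives $\sum_gA_{gi}B_{gj}\le C\bar k\Lambda^2$.
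- If $\chi<1$, then $A_{gi}\le C\Lambda$, and at most $C(r\chi+\Lambda)$ indices $g$ have $A_{gi}>0$. Conditionally on $a$, the sum of $B_{gj}$ over those indices is binomial with mean at most $C(\bar k+\Lambda)$. The same bound follows.

For large $C_1$, every tube is therefore $k$-step.

*The cumulant bound.* Suppose that $Y_o=X_o+N(0,1)$ with independent noise, and let $x$ be a function of the latent variables. Theorem 2.2 of [21] says that every polynomial of degree at most $d$ estimates $x$ with mean squared error at least
$$\operatorname{Var}x-\sum_{l=1}^d\frac1{l!}\sum_{o_1,\dots,o_l}\operatorname{cum}(x,X_{o_1},\dots,X_{o_l})^2 .$$
If $x$ is not determined by $X$, apply that theorem to $\mathbb E[x\mid X]$, which has the same joint cumulants.

Apply this conditionally on the sampled locations, with $x=hZ_{e_0}$, and then average over the locations. If $N_e$ counts the observations at site $e$, the error at each entry is at least
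$$h^2\Big(\theta-\theta^2-\sum_{l=1}^d\frac{h^{2l}S_l}{l!}\Big),\qquad S_l=\sum_{e_1,\dots,e_l}\mathbb E[N_{e_1}\cdots N_{e_l}]\operatorname{cum}(Z_{e_0},\dots,Z_{e_l})^2.\tag{8}$$
Let $l'$ be the number of distinct sites among $e_1,\dots,e_l$. Grouping the sample indices by their coincidences gives
$$\mathbb E[N_{e_1}\cdots N_{e_l}]\le l^l\,p^{l'}\max(1,p)^{l-l'}.$$

*Reduction to connected graphs.* Form a bipartite graph whose vertices are the Bernoulli variables. Join $a_{giu}$ to $b_{gjv}$, and say that this edge lies over the site $(i,j,u+v)$. Then $Z_e$ is the sum of the endpoint products of the $rq$ edges over $e$. An edge is determined by its site and one endpoint.

Expand the cumulant multilinearly. Permutations of $g$ and the shifts $(u,v)\mapsto(u+s,v-s)$ preserve the law and the sites. They act transitively on the edges over $e_0$. We may therefore fix one such edge $f_0$ and multiply by $rq$.

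The cumulant of edges $f_0,\dots,f_l$ vanishes unless their union is connected. If the union has $j$ vertices outside $f_0$, the moment–cumulant formula bounds it in absolute value by $(l+1)^{l+1}\rho^{j+2}$.

For fixed sites there are at most $(2l)^l$ connected choices. Indeed, a choice is determined by a spanning tree on the edges, rooted at $f_0$, together with the side on which each edge meets its parent. Cauchy–Schwarz now gives
$$S_l\le\theta^2\,l^l(2l)^l(l+1)^{2l+2}\sum_{\substack{f_1,\dots,f_l\\ f_0\cup\dots\cup f_l\text{ connected}}}\rho^{2j}p^{l'}\max(1,p)^{l-l'}.$$

*Counting.* At the cost of a factor $l!$, order the edges so that each meets an earlier one. There are three possibilities at each step.

- The edge repeats the site of an earlier edge other than $f_0$. There are at most $2l^2$ choices, each of weight at most $\max(1,p)$.
- It does not repeat such a site, and both endpoints are old. There are at most $l^2$ choices, each of weight $p$.
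- It does not repeat such a site, and one endpoint is new. There are at most $2lMq$ choices, each of weight $p\rho^2$.

The last sum is thus at most $l!\,(5l^2\Theta)^l$. Since $(l+1)^{2l+2}\le(16l^2)^l$,
$$S_l/l!\le\theta^2(160\,l^6\Theta)^l .$$
For $C_1\ge320$, the series in (8) is at most $\theta^2$, so the error is at least $h^2\theta/2$. Finally, $q^2\le kn/(rM)$ and the maximality of $q$ give
$$\frac\theta\Theta=\min\Big\{\frac{\bar k}q,\ \frac{\bar kM^2}n,\ \frac{rMq}n\Big\}\ge\frac\Psi{2C_1\Lambda^2}.$$
This proves (b).

### Part (c)

Suppose that such an estimator exists. We construct a test for a clique of size $s=\lceil\nu^{1/2-\zeta/6}\rceil$.

*Embedding.* Put $p=\lfloor(\nu/2)^{1/3}\rfloor$ and $M=p^2$, so that $s^2\asymp M^{3/2-\zeta/2}$. Choose two disjoint sets of $p^3$ vertices. Label them $(i,u)$ and $(j,v)$, where $i,j\in[M]$ and $0\le u,v<p$. Pairs across the two sets correspond bijectively to the tensor entries $(i,j,1+u+pv)$.

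Let $a_{iu}$ and $b_{jv}$ indicate membership in the clique. With $h=1/(2\lceil\log N\rceil)$, define
$$\mathcal X^*_{i,j,1+u+pv}=h\,a_{iu}b_{jv}.$$
Each Fourier slice is proportional to $(\sum_ua_{iu}z^u)(\sum_vb_{jv}z^{pv})$ for a root of unity $z$. Hence the tubal rank is at most one.

The probability that some group $\{(i,u)\}_u$ or $\{(j,v)\}_v$ contains five clique vertices is at most $2M(ps/\nu)^5=o(1)$. Outside this event, each tube has at most 16 nonzero entries, so $\mathcal X^*\in\mathbb K(1,33,M)$. Each side also contains $(1/2+o(1))s$ clique vertices with probability $1-o(1)$.

*Simulating the observations.* Draw $n=N$ uniform entries. With probability $1-o(1)$, every multiplicity $l$ is at most $\lceil\log N\rceil$. Otherwise report that there is no clique.

Let $f_x$ be the one-bit law with parameter $x$. Since $f_h\le e^hf_0$, the measure $2f_0^{\otimes l}-f_h^{\otimes l}$ is a probability distribution. Independently for each sampled entry, draw its $l$ responses from $f_h^{\otimes l}$ if the corresponding edge is present, and from $2f_0^{\otimes l}-f_h^{\otimes l}$ if it is absent.

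A clique pair produces $f_h^{\otimes l}$, and every other pair produces $f_0^{\otimes l}$. These are exactly the response laws for $\mathcal X^*$. The simulation takes polynomial time because $2^l\le2N$. Finite-precision sampling changes the law by $o(1)$.

*The test.* Run the estimator and mark the entries exceeding $h/2$. On each side, select the vertices with at least $s/4$ marked pairs. Report a clique if both selected sets have at least $s/4$ vertices and the edge density between them is at least $3/4$.

Suppose that there is a clique and that the estimator succeeds. Then at most $4M^{3/2-\zeta}/h^2=o(s^2)$ entries are marked wrongly. Each misclassified vertex accounts for at least $s/5$ of these. Only $o(s)$ vertices are therefore misclassified, and the test reports a clique.

If there is no clique, Hoeffding's inequality bounds the probability that any qualifying pair of sets exists by
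$$\sum_{x,y\ge s/4}\nu^{x+y}e^{-xy/8}=o(1).$$
The total error is at most $1/3+o(1)$, which contradicts the conjecture. ∎
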